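# A LIMIT LAW FOR THE FIRST PASS OF THE INCREMENTAL AGGREGATED GRADIENT METHOD UNDER STATE-DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental aggregated gradient method can be initialized by a pass that moves, with a constant step size, along the average of all gradients seen so far. We determine where this pass ends when there are many independent, identically distributed components. Their mean is assumed smooth and coercive, and the gradient noise is assumed locally bounded with a locally bounded density. Its covariance may be anisotropic and state dependent, with trace growing no faster than the mean objective. We show that the iterate and the rescaled aggregated gradient converge jointly in total variation whenever their laws are tight. The limit depends on the noise only through its covariance. For bounded gradients and a confining, asymptotically convex mean, tightness holds for every step size. For scalar quadratics with random curvature we find the exact step size threshold, below which the limit is a Student law. The results are applied to estimation in sensor networks.

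## 1. Introduction

Let $f_1,f_2,\dots$ be independent, identically distributed, continuously differentiable random functions on $\mathbb R^p$, such as the losses formed from the measurements of different sensors. Write
$$\nabla f_l(x)=\nabla F(x)+\xi_l(x),\qquad E\,\xi_l(x)=0,\qquad \operatorname{Cov}\xi_l(x)=\Sigma(x),\tag{1.1}$$
where $F$ is deterministic. To minimize $f_1+\dots+f_L$, Blatt, Hero, and Gauchman [5] introduced the incremental aggregated gradient (IAG) method, which stores one gradient per component. In [5, eq. (3.1)] they propose to fill this memory as follows. Given a point $x^1$ and a step size $\mu>0$, set
$$d^k=\sum_{l=1}^k\nabla f_l(x^l),\qquad x^{k+1}=x^k-\frac{\mu}{k}\,d^k.\tag{1.2}$$

The analysis in [5] treats $x^1,\dots,x^L$ as arbitrary initial points. In a large network, however, one pass may be all that is affordable. We therefore ask: *what is the law of $x^L$ when $\mu$ is fixed and $L\to\infty$?* The question concerns the first pass only. The guarantees for later passes [5, 14] require $\mu$ to be small in terms of $L$.

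The stochastic average gradient method of [17] adopts the normalization (1.2). Its first $k$ iterations follow (1.2) unless an index is drawn twice, which has probability at most $k^2/2L$. Our results thus describe that method as well when $1\ll k\ll\sqrt L$.

Recursion (1.2) is a gradient method with long memory. Cabot, Engler, and Gadat [6] showed that a change of time turns its noiseless continuous version into an oscillator with vanishing friction, and we use the same change of time. Gadat, Panloup, and Saadane [13] proved almost sure convergence of noisy versions with diminishing steps. Their limit theorem in distribution is for exponentially fading memory. For constant steps and polynomially growing weights, Orvieto, Kohler, and Lucchi [16] bounded the expected error on convex problems. These results do not give a limit law for (1.2).

More is known about the standard incremental gradient method $x^{k+1}=x^k-\mu\nabla f_k(x^k)$. Its stationary law depends on the entire distribution of the noise. That law has been described as $\mu\to0$ by moment expansions [8] and large deviations [1]. In least squares it can have power tails, with an implicitly defined exponent [15].

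For (1.2) one can say more, and at a fixed step size. Under Assumptions 1 and 2 below (a smooth coercive mean, and locally bounded nondegenerate noise of controlled growth), we prove the following.

* (a) If the pair $(x^k,d^k/\sqrt k)$ is tight, it converges in total variation. The limit is the unique probability solution of a linear variational problem involving only $F$, $\Sigma$, and $\mu$ (Proposition 2.8).
* (b) Tightness holds for every $\mu$ if the gradients are bounded and $F$ is confining and asymptotically convex (Proposition 2.9).
* (c) For $p=1$ and finitely many critical points, the limit is given by a quadrature (Proposition 3.1).
* (d) For scalar quadratics with bounded coefficients, whose curvature has mean $Q>0$ and variance $W>0$, the pair converges in law exactly when $\mu W<2Q$. The limit of $x^k$ is then a Student law (Proposition 3.2).

After rescaling, (1.2) is a weakly damped and weakly forced Hamiltonian system. If $\Sigma$ were a constant multiple of the identity, the Gibbs density would be the obvious candidate for the limit. Estimation problems seldom have such noise, and their limit is in general not a Gibbs law (§4). Classical averaging identifies the slow motion for one degree of freedom [10, 11], or for systems with a prescribed family of first integrals [2, 12]. For a general $F$ the first integrals are unknown, and we assume neither integrability nor ergodicity.

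Finally, we record the origin of our tools. Testing against all $H^1$ first integrals comes from the theory of elliptic operators with a large drift [4, 7]; see also [2]. Our density bounds are a discrete form of the Nash–Moser argument. Bounds of this kind, uniform in the friction, were obtained for hypoelliptic diffusions in [3]. The use of two independent copies is the usual test for weak mixing, and Lyapunov functions with a cross term are standard (see [13]).

## 2. Convergence Analysis

We first show that tightness implies convergence. We then verify tightness for two classes: (I) bounded gradients and (II) quadratics. Let $\nu_x$ be the law of $\xi_l(x)$. The following assumptions are in force throughout.

**Assumption 1.** $F\in C^3$, $\min F=0$, $F(x)\to\infty$ as $|x|\to\infty$, and $\operatorname{tr}\Sigma(x)\le M_1(1+F(x))$ for some constant $M_1$.

**Assumption 2.** For each compact $K\subset\mathbb R^p$ there is $M_K$ such that, for $x\in K$, the law $\nu_x$ is supported in $\{|\xi|\le M_K\}$ and has a density bounded by $M_K$.

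Put
$$\varepsilon_k=\sqrt{\mu/k},\qquad a_k=\varepsilon_{k+1}/\varepsilon_k,\qquad v^k=-\varepsilon_k\big(d^k-\tfrac12\nabla F(x^k)\big),\qquad z^k=(x^k,v^k).$$
For $z=(x,v)$ and $y\in\mathbb R^p$ we write $z+y=(x,v+y)$. Then (1.2) becomes
$$z^{k+1}=S_k(z^k)-\varepsilon_{k+1}\xi_{k+1}(x^{k+1}),\tag{2.1}$$
where
$$S_k(x,v)=\Big(x^+,\ a_k\big[v-\tfrac{\varepsilon_k}2\big(\nabla F(x)+\nabla F(x^+)\big)\big]\Big),\qquad x^+=x+\varepsilon_kv-\tfrac{\varepsilon_k^2}{2}\nabla F(x).$$
Thus $S_k$ is a leapfrog step followed by a contraction of $v$. It is a $C^2$ diffeomorphism with constant Jacobian $a_k^p$.

Let $H(x,v)=F(x)+|v|^2/2$ and $B_r=\{H\le r\}$. Let $\Phi_t$ be the flow of $X=v\cdot\nabla_x-\nabla F\cdot\nabla_v$, which preserves $H$ and volume. Uniformly on compact sets, $S_k^{-1}(z)=z+O(\varepsilon_k)$, $D^2S_k=O(\varepsilon_k)$, and
$$S_k(z)=\Phi_{\varepsilon_k}(z)-\frac{(0,v)}{2k}+O(k^{-3/2}),\qquad DS_k=\begin{pmatrix}I+O(\varepsilon_k^2)&\varepsilon_kI\\O(\varepsilon_k)&I+O(\varepsilon_k^2)\end{pmatrix}.\tag{2.2}$$

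A *first integral* is a function $u$ with $u\circ\Phi_t=u$ a.e. for every $t$. Let $\mathcal V$ be the space of first integrals in $H^1_{\rm loc}(\mathbb R^{2p})$, and let $\mathcal V_c$ consist of those with compact support. Define
$$\mathcal E(u,\varphi)=\frac12\int\big(\mu\Sigma(x)\nabla_vu+u\,v\big)\cdot\nabla_v\varphi\,dz,\qquad \mathcal L\varphi=\frac\mu2\operatorname{tr}(\Sigma\nabla_v^2\varphi)-\frac12v\cdot\nabla_v\varphi .$$
An *equilibrium* is a probability density $\pi\in\mathcal V$ such that
$$\mathcal E(\pi,\varphi)=0\quad\text{for all }\varphi\in\mathcal V_c.\tag{2.3}$$

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mathbb R^{2p})$. Positive constants $c,C$ may depend on the problem, on $\mu$, and on the compact set under consideration.

### 2.1. Estimates on the Densities

**Lemma 2.1.** (i) *For $x$ in a compact set, $\Sigma(x)\succeq cI$, and the characteristic function of $\nu_x$ satisfies*
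$$1-|\hat\nu_x(\theta)|^2\ge c\min(|\theta|^2,1),\qquad |1-\hat\nu_x(\theta)|\le C\min(|\theta|^2,1).$$
(ii) *For $k\ge3$, $S_k(z^k)$ has a density $\sigma_k$, and $\sigma_k\le C\varepsilon_k^{-3p}$ on each compact set.*

*Proof.* Write $\theta=te$ with $|e|=1$. Then $1-|\hat\nu_x(\theta)|^2=E(1-\cos tY)$, where $Y$ is the difference of two independent copies of $e\cdot\xi_l(x)$. This variable is bounded and has a bounded density. Within a bounded interval, the set $\{s:1-\cos ts\le\kappa\min(t^2,1)\}$ has length at most $C\sqrt\kappa$, uniformly in $t>0$. For small $\kappa$, $Y$ avoids this set with probability at least $1/2$. This proves the first inequality, and letting $\theta\to0$ gives $\Sigma\succeq cI$. The second inequality holds because the noise is centered and bounded.

For (ii), condition on $f_1,\dots,f_{k-2}$, which determine $x^{k-1}$. The point $x^k$ depends on $\xi_{k-1}(x^{k-1})$ with coefficient $-\varepsilon_{k-1}^2$. Given $x^k$, the vector $v^k$ depends on $\xi_k(x^k)$ with coefficient $-\varepsilon_k$. So the conditional density of $z^k$ is $\varepsilon_{k-1}^{-2p}\varepsilon_k^{-p}$ times a value of the density of $\nu_{x^{k-1}}$ and a value of the density of $\nu_{x^k}$. On a compact set it vanishes unless $\varepsilon_k|d^{k-1}|\le C$, in which case $|x^{k-1}-x^k|\le C\varepsilon_k$. Assumption 2 then bounds both factors. Applying $S_k$ changes the bound by a bounded factor. ∎

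Define $N_kg(z)=\int g(z+\varepsilon_{k+1}\xi)\,\nu_x(d\xi)$. The density of $z^{k+1}$ is $N_k\sigma_k$, and hence
$$\sigma_{k+1}\circ S_{k+1}=a_{k+1}^{-p}N_k\sigma_k.\tag{2.4}$$
With $\hat g(x,\eta)$ the unitary Fourier transform in $v$, set
$$[g]_k^2=\iint\min(|\eta|^2,\varepsilon_k^{-2})\,|\hat g(x,\eta)|^2\,d\eta\,dx .$$
For $g$ supported in a fixed compact set, Lemma 2.1 and Plancherel's identity give
$$\|g\|^2-\|N_kg\|^2\ge c\varepsilon_k^2[g]_k^2,\qquad\|N_kg-g\|\le C\varepsilon_k[g]_k,\qquad \|g(\cdot+y)-g\|\le2\max(|y|,\varepsilon_k)[g]_k.\tag{2.5}$$

Fix $R\ge1$, and let $R\le r<r+2h\le R+1$. Let $\chi$ be a smooth function of $H$ with values in $[0,1]$, equal to one on $B_r$ and to zero outside $B_{r+h}$, with $|D^j\chi|\le Ch^{-j}$ for $j=1,2$. The choice $r=R$, $h=1/2$ is denoted by $\chi_R$. Put
$$g_k=\chi\sigma_k,\qquad [g_k]=[g_k]_k,\qquad \ell_k=h^{-1}\|\sigma_k\|_{L^2(B_{r+2h})}.$$
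In the next two lemmas the constants do not depend on $r$ or $h$.

**Lemma 2.2.** *If $k$ is large and $h\ge\sqrt{\varepsilon_k}$, then*
$$\|g_{k+1}\|^2+c\varepsilon_k^2[g_k]^2\le\|g_k\|^2+C\varepsilon_k^2\ell_k^2,\tag{2.6}$$
$$\|g_{k+1}\circ S_{k+1}-g_k\|\le C\varepsilon_k([g_k]+\ell_k).\tag{2.7}$$

*Proof.* Drop the index $k$. All displacements below are $O(\varepsilon)$, which is much smaller than $h$, so only the values of $\sigma$ on $B_{r+2h}$ enter.

Let $V(g)=N(g^2)-(Ng)^2$, the variance of $g$ under the noise. The noise changes $\chi$ by at most $C\varepsilon/h$, so (2.5) gives
$$c\varepsilon^2[g]^2\le\int V(\chi\sigma)\le2\int\chi^2V(\sigma)+C\varepsilon^2\ell^2.$$
Since the noise is centered, the adjoint of $N$ satisfies $N^*(\chi^2)=\chi^2+O(\varepsilon^2/h^2)$. Therefore
$$\int\chi^2V(\sigma)=\int\sigma^2N^*(\chi^2)-\|\chi N\sigma\|^2\le\|g\|^2-\|\chi N\sigma\|^2+C\varepsilon^2\ell^2 .$$
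By (2.2), $H\circ S_{k+1}-H=O(\varepsilon^2)$, and so $\chi\circ S_{k+1}-\chi=O(\varepsilon^2/h)$. With (2.4) this gives
$$\|g_{k+1}\|^2\le\|\chi N\sigma\|^2+C\varepsilon^2\ell^2,\qquad\|g_{k+1}\circ S_{k+1}-\chi N\sigma\|\le C\varepsilon^2\ell .$$
The first inequality completes the proof of (2.6). The second, together with $\|\chi N\sigma-Ng\|\le C\varepsilon\ell$ and (2.5), gives (2.7). ∎

The noise acts only on $v$. The next lemma transfers its effect to $x$.

**Lemma 2.3.** *There is $\delta_0>0$ with the following property. Let $m$ be large, $h\ge\sqrt{\varepsilon_m}$, $m\le j<j+n\le5m$, and $\delta=n\varepsilon_m\le\delta_0$. For $z\in B=B_{R+1}$ there are functions $\kappa_{j,z}$, bounded by $C\delta^{-3p}$ and with Lipschitz constant at most $C\delta^{-3p-2}$, such that $K_jg(z)=\langle g,\kappa_{j,z}\rangle$ satisfies*
$$\|g_j-K_jg_{j+n}\|_{L^2(B)}^2\le C\delta^2\Big([g_j]^2+[g_{j+n}]^2+\frac1n\sum_{i=j}^{j+n-1}\big([g_i]^2+\ell_i^2\big)\Big).\tag{2.8}$$
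*Moreover, $\|g-K_jg\|_{L^2(B)}\le C\delta\|\nabla g\|$ for every $g\in H^1$ supported in $B$.*

*Proof.* Let $\Psi=(\Psi_x,\Psi_v)=S_{j+n}\circ\dots\circ S_{j+1}$ and $s=\varepsilon_{j+1}+\dots+\varepsilon_{j+n}\in[\delta/3,\delta]$. On a fixed ball containing a neighborhood of $B$, multiplying the matrices in (2.2) shows that $\Psi$ is within $O(\delta)$ of the identity in $C^1$, and that
$$D_v\Psi_x=s\,(I+O(\delta)).$$
Also $D^2\Psi$ is bounded there, because $D^2S_k=O(\varepsilon_k)$.

Let $\alpha_\delta(y)=\delta^{-p}\alpha(y/\delta)$, where $\alpha$ is a smooth probability density compactly supported in the open unit ball. Define
$$Ag(z)=\int g(z+y)\alpha_\delta(y)\,dy,\qquad K_jg=A\big((Ag)\circ\Psi\big).$$
For small $\delta_0$, the map $y\mapsto\Psi_x(z+y)$ is injective on $|y|<\delta$. Its inverse $Y$ satisfies $|DY|\le C/\delta$ and $|D^2Y|\le C/\delta^3$. The kernel of $K_j$ is
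$$\kappa_{j,z}(x,v)=\alpha_\delta(Y(x))\,|\det DY(x)|\,\alpha_\delta\big(v-\Psi_v(z+Y(x))\big),$$
extended by zero, and it obeys the stated bounds.

The operator $A$ is a contraction in $L^2$, and the Jacobians of $\Psi$ and of its partial compositions lie in $[c,1]$. Hence
$$\|g_j-K_jg_{j+n}\|\le\|g_j-Ag_j\|+\|g_j-g_{j+n}\circ\Psi\|+C\|g_{j+n}-Ag_{j+n}\|.$$
Apply (2.5) to the outer terms and telescope (2.7) in the middle term. The Cauchy–Schwarz inequality then gives (2.8). The same decomposition, with $g$ in place of both $g_j$ and $g_{j+n}$, gives the last assertion. ∎

**Lemma 2.4.** *For every $R$, the sequences $\|\chi_R\sigma_k\|$ and $m^{-1}\sum_{k=m}^{2m}[\chi_R\sigma_k]_k^2$ are bounded.*

*Proof.* Let $m$ be large and $\varepsilon=\varepsilon_m$. For $0\le s\le1$, let $I_s$ be the set of integers in $[(2-s)m,(4+s)m]$, and put
$$Z(s)=\frac1m\sum_{k\in I_s}\|\sigma_k\|^2_{L^2(B_{R+s})}.$$
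Take $h\ge\sqrt\varepsilon$ with $s+2h\le1$, and let $r=R+s$. Some $k_0$ between $(2-s-2h)m$ and $(2-s-h)m$ satisfies $\|g_{k_0}\|^2\le CZ(s+2h)/h$. Summing (2.6) from $k_0$ yields
$$\max_{k\in I_{s+h}}\|g_k\|^2+\frac1m\sum_{k\in I_{s+h}}[g_k]^2\le Ch^{-2}Z(s+2h).\tag{2.9}$$

Fix $0<\theta\le\delta_0$ and let $n=\lfloor\theta h/\varepsilon\rfloor$. For large $m$ we have $n\le hm$ and $\theta h/2\le\delta\le\theta h$. Since $\|g_{j+n}\|_{L^1}\le1$, we have $|K_jg_{j+n}|\le C\delta^{-3p}$. Summing (2.8) over $j\in I_s$ and using (2.9), we obtain
$$Z(s)\le C(\theta h)^{-6p}+C\theta^2Z(s+2h),$$
with $C$ independent of $\theta$. Choose $\theta$ so that $C\theta^2\le2^{-6p-1}$.

Iterate this inequality with $s_i=1-2^{-i}$ and $h_i=2^{-i-2}$, stopping at the first $J$ with $h_J<\sqrt\varepsilon$. Lemma 2.1(ii) gives $Z(1)\le C\varepsilon^{-3p}$, so
$$Z(0)\le C\sum_{i<J}2^{-i}+2^{-(6p+1)J}Z(1)\le C+C\sqrt\varepsilon .$$
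This holds for every $R$ and all large $m$. Using it with $R+1$, and covering $[m,5m]$ by a bounded number of intervals $[2m',4m']$, shows that $Z(1)$ is bounded too. Now apply (2.9) with $s=0$ and $h=1/2$. ∎

### 2.2. The Averaged Equation

**Lemma 2.5.** *Let $u\in L^2_{\rm loc}$ be a first integral with $\nabla_vu\in L^2_{\rm loc}$. Then $u\in\mathcal V$, and $\|\nabla u\|_{L^2(H<R)}\le C\|\nabla_vu\|_{L^2(H<R)}$.*

*Proof.* Let $Y_i$ be the image of the vector field $\partial_{v_i}$ under $\Phi_s$. It is of class $C^1$, and invariance gives $Y_iu=(\partial_{v_i}u)\circ\Phi_{-s}$ in the sense of distributions. On $B_R$, the $x$-components of $Y_1,\dots,Y_p$ form a matrix $s(I+O(s))$, which is invertible for a small fixed $s$. Each $\partial_{x_j}$ is therefore a combination of the $Y_i$ and the $\partial_{v_i}$ with bounded $C^1$ coefficients. ∎

A *complete solution* is a uniformly tight family of probability densities $u(t)\in\mathcal V$, defined for a.e. $t\in\mathbb R$, with two properties. First, $\sup_t\int_t^{t+1}\|u(s)\|^2_{H^1(H<R)}\,ds<\infty$ for every $R$. Second, in the sense of distributions,
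$$\frac d{dt}\langle u,\varphi\rangle=-\mathcal E(u,\varphi)\qquad\text{for all }\varphi\in\mathcal V_c.\tag{2.10}$$

We use the Aubin–Lions lemma [18]: if $V_0\subset V_1\subset V_2$ are continuously embedded Banach spaces and the first embedding is compact, then a set bounded in $L^2(I;V_0)$ with derivatives bounded in $L^2(I;V_2)$ is precompact in $L^2(I;V_1)$, for each bounded interval $I$.

**Lemma 2.6.** *There is at most one complete solution. If it exists, it is constant in $t$ and is the unique equilibrium.*

*Proof.* Let $w$ be the difference of two complete solutions, and put $M(t)=\int w(t)_+\,dz$.

Fix a convex $C^2$ function $\beta_1$ that vanishes on $(-\infty,0]$ and has slope one on $[1,\infty)$. Let $\beta(s)=\delta\beta_1(s/\delta)$. Then
$$|\beta(s)-s_+|\le\delta,\qquad|s\beta'(s)-\beta(s)|\le\delta,\qquad0\le\beta''\le C/\delta .$$
Let $\zeta\ge0$ be a smooth compactly supported function of $H$. A function of a first integral is again a first integral, so $\zeta\beta'(w)\in\mathcal V_c$. Mollify (2.10) in $t$, use this test function for the mollified $w$, integrate by parts in $v$, and remove the mollification. The result is
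$$\frac d{dt}\int\zeta\beta(w)+\frac\mu2\int\zeta\beta''(w)\,\nabla_vw\cdot\Sigma\nabla_vw=\int\beta(w)\mathcal L\zeta+\frac p2\int\zeta\,\big(w\beta'(w)-\beta(w)\big).$$
Thus, for $0\le\alpha\in C_c^\infty(\mathbb R)$,
$$\frac\mu2\iint\alpha\zeta\beta''(w)\,\nabla_vw\cdot\Sigma\nabla_vw=\Lambda(\zeta)+O(\delta),\qquad\Lambda(\zeta)=\iint w_+(\alpha'\zeta+\alpha\mathcal L\zeta).\tag{2.11}$$
Letting $\delta\to0$ shows that the linear functional $\Lambda$ is nonnegative, and hence monotone.

Take $\zeta_R=\zeta_0(H/R)$, where $\zeta_0\ge0$ is smooth, compactly supported, and equal to one on $[0,1]$. The functions $\mathcal L\zeta_R$ vanish on $B_R$, and by Assumption 1 they are bounded uniformly in $R\ge1$. Therefore, for $0\le\zeta\le1$,
$$0\le\Lambda(\zeta)\le\lim_{R\to\infty}\Lambda(\zeta_R)=\int\alpha'M\,dt .$$
In particular, $M$ is nonincreasing outside a null set.

Suppose first that $M$ is constant. Then $\Lambda=0$, and (2.11) gives
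$$\iint\alpha\zeta\,|\nabla_v\beta'(w)|^2\le\frac C\delta\iint\alpha\zeta\beta''(w)|\nabla_vw|^2\le C .$$
Apply Lemma 2.5 and let $\delta\to0$. For a.e. $t$, the indicator of $\{w(t)>0\}$ belongs to $H^1_{\rm loc}(\mathbb R^{2p})$, and is therefore constant. Since $\int w(t)=0$, we get $w=0$.

In general, consider the translates $u(\cdot-n)$ of each of the two solutions. Let $V_0$ be the elements of $\mathcal V_c$ supported in $B_{R+1}$, let $V_1$ be their closure in $L^2$, and let $V_2=V_0^*$. By (2.10) with test function $\chi_R\varphi$, the Aubin–Lions lemma applies to $\chi_Ru(\cdot-n)$. Along a subsequence, the translates converge strongly in $L^2_{\rm loc}$, and their gradients converge weakly. The limits are complete solutions. By uniform tightness, their function $M$ is the constant $M(-\infty)$. The previous paragraph gives $M(-\infty)=0$, and monotonicity gives $w=0$.

A translate of a complete solution is a complete solution, and so is an equilibrium. This proves the remaining assertions. ∎

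**Lemma 2.7.** *Suppose that $(z^k)$ is tight. Then an equilibrium $\pi$ exists, and*
$$\frac1m\sum_{k=m}^{5m}\langle\sigma_k-\pi,\varphi\rangle\to0\qquad\text{for all }\varphi\in C_c(\mathbb R^{2p}).\tag{2.12}$$
*Moreover, if $\varphi\in\mathcal V_c$, then $\langle\sigma_k-\sigma_j,\varphi\rangle\to0$ as $k\to\infty$ with $j/k\to1$.*

*Proof.* Let $g_k=\chi_R\sigma_k$, and let $g_k^\flat$ be its part with frequencies $|\eta|\le1/\varepsilon_k$. Then
$$\|g_k-g_k^\flat\|\le\varepsilon_k[g_k],\qquad\|\nabla_vg^\flat_k\|\le[g_k].\tag{2.13}$$
We claim that, for $\varphi\in\mathcal V_c$ supported in $\{H<R\}$,
$$k\langle\sigma_{k+1}-\sigma_k,\varphi\rangle=-\mathcal E(g_k^\flat,\varphi)+o(1)\,(1+[g_k]).\tag{2.14}$$
For large $k$, (2.4) and the invariance of $\varphi$ show that the left side equals
$$\big\langle N_kg_k,\ k(\varphi\circ S_{k+1}-\varphi\circ\Phi_{\varepsilon_{k+1}})\big\rangle+k\langle N_kg_k-g_k,\varphi\rangle .$$

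In the first term, integrate $\nabla\varphi$ along the segment joining the two maps. Their convex combinations tend to the identity in $C^1$ on balls. By (2.2), the second factor therefore tends to $-\frac12v\cdot\nabla_v\varphi$ in $L^2$. Also $\|g_k\|\le C$ and $\|N_kg_k-g_k^\flat\|\le C\varepsilon_k[g_k]$. This accounts for the drift part of $\mathcal E$.

For the second term, consider
$$\frac{k\big(\hat\nu_x(\varepsilon_{k+1}\eta)-1\big)+\frac\mu2\,\eta\cdot\Sigma(x)\eta\ \mathbf 1_{|\eta|\le1/\varepsilon_k}}{\min(|\eta|,1/\varepsilon_k)} .$$
This quotient tends to zero pointwise, and by Lemma 2.1 its modulus is at most $C|\eta|$. Since $|\eta|\hat\varphi\in L^2$, the Cauchy–Schwarz inequality and dominated convergence show that the second term is $-\frac\mu2\int\Sigma\nabla_vg_k^\flat\cdot\nabla_v\varphi+o(1)[g_k]$. This proves (2.14).

In particular, $|\langle\sigma_{k+1}-\sigma_k,\varphi\rangle|\le C(1+[g_k])/k$. The last assertion of the lemma follows from Lemma 2.4 and the Cauchy–Schwarz inequality.

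Now let $u_m(t)=\sigma_{\lfloor me^t\rfloor}$. By Lemma 2.4, every subsequence has a further subsequence converging weakly in $L^2_{\rm loc}(\mathbb R\times\mathbb R^{2p})$ to some $u$. By tightness, the $u(t)$ are uniformly tight probability densities. By (2.13) and Lemma 2.4, $u$ and $\nabla_vu$ are bounded in $L^2([t,t+1]\times B_R)$ uniformly in $t$. Summation by parts in (2.14) gives (2.10).

It remains to see that $u(t)$ is a first integral. For $\varphi\in C_c^\infty$, the centering of the noise gives
$$\langle\sigma_{k+1}-\sigma_k,\varphi\rangle=\varepsilon_k\langle\sigma_k,X\varphi\rangle+O(\varepsilon_k^2).$$
Multiply by $\alpha(\log(k/m))/(k\varepsilon_k)$, with $\alpha\in C_c^\infty(\mathbb R)$, and sum by parts. These weights have total variation $O(m^{-1/2})$, so in the limit $\int\alpha\langle u,X\varphi\rangle\,dt=0$. Thus $Xu(t)=0$ for a.e. $t$.

By Lemma 2.5, $u$ is a complete solution. By Lemma 2.6, it equals the unique equilibrium $\pi$, whatever the subsequence. Testing $u_m$ against $e^t\varphi$ on $0\le t\le\log5$ gives (2.12). ∎

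The averages in (2.12) could conceal a law that keeps rotating with the flow. The proof of the main result excludes this.

**Proposition 2.8.** *Under Assumptions 1 and 2, $z^k$ converges in law if and only if it is tight. In that case there is exactly one equilibrium $\pi$, and the law of $z^k$ converges to $\pi$ in total variation.*

*Proof.* Assume tightness, and let $\pi$ be given by Lemma 2.7.

Two independent copies of (1.2) form a recursion of the same kind in $\mathbb R^{2p}$, with components $f_l(x)+\tilde f_l(\tilde x)$. It satisfies both assumptions and is tight. We claim that its equilibrium is $\pi\otimes\pi$. If $\varphi(z,\tilde z)$ is a compactly supported $H^1$ first integral of the product flow, then
$$\varphi_1=\int\varphi(\cdot,\tilde z)\pi(\tilde z)\,d\tilde z,\qquad\varphi_2=\int\varphi(z,\cdot)\pi(z)\,dz$$
belong to $\mathcal V_c$. The form of the product system, evaluated at $(\pi\otimes\pi,\varphi)$, equals $\mathcal E(\pi,\varphi_1)+\mathcal E(\pi,\varphi_2)=0$. The claim follows by uniqueness.

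Apply (2.12) to one copy with $\varphi\in C_c$, and to two copies with $\varphi\otimes\varphi$. Expanding the square gives
$$\frac1m\sum_{k=m}^{5m}\langle\sigma_k-\pi,\varphi\rangle^2\to0.\tag{2.15}$$

Next put $g_k=\chi_R\sigma_k$ and $g=\chi_R\pi$. Fix a small $\delta$, and use Lemma 2.3 with $n=\lfloor\delta/\varepsilon_m\rfloor$. On $B$ write
$$g_j-g=(g_j-K_jg_{j+n})+K_j(g_{j+n}-g)+(K_jg-g).$$
Average the squared $L^2(B)$ norms over $2m\le j\le4m$. By Lemmas 2.3 and 2.4, the outer terms contribute at most $C\delta^2$. For fixed $\delta$, the functions $\chi_R\kappa_{j,z}$ form a precompact set in the uniform norm. Applying (2.15) to finite nets of this set shows that the contribution of the middle term tends to zero. Since $\delta$ is arbitrary,
$$\frac1m\sum_{j=2m}^{4m}\|g_j-g\|^2\to0 .$$

We can therefore choose $j=j(k)\le k$ with $j/k\to1$ and $\|g_j-g\|\to0$. By (2.6) and Lemma 2.4, $\|g_k\|^2\le\|g_j\|^2+o(1)$. Since $\chi_R^2\pi\in\mathcal V_c$, Lemma 2.7 gives $\langle g_k-g_j,g\rangle\to0$. Hence
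$$\|g_k-g\|^2\le\|g_j-g\|^2+o(1)\to0 .$$
Thus $\sigma_k\to\pi$ in $L^2_{\rm loc}$, and also in $L^1$, because these are probability densities. Finally, $N_k$ is a contraction of $L^1$ and $N_k\pi\to\pi$ in $L^1$. So the density $N_k\sigma_k$ of $z^{k+1}$ tends to $\pi$ in $L^1$. The converse is immediate. ∎

**Remark 1.** The pair $(x^k,-\varepsilon_kd^k)$ differs from $z^k$ by a shear that tends to the identity. The two are tight together and have the same limit in total variation. Since the limit has a density, $x^k$ does not concentrate at any point.

**Remark 2.** The proof gives no rate of convergence. Assumption 2 excludes discrete and unbounded gradient noise, and we make no claim for such noise.

### 2.3. Case I: Bounded Gradients

**Assumption 3.** There are $M_2,c_0>0$ such that $|\nabla f_l(x)|\le M_2$ for all $x$, and $x\cdot\nabla F(x)\ge c_0|x|$ for large $|x|$. Moreover, $\liminf_{|x|\to\infty}\lambda_{\min}(\nabla^2F(x))\ge0$.

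The gradient bound is Assumption 2 of [5]. The conditions on $F$ hold for every coercive convex function, and they place no restriction on $F$ within a bounded set.

**Proposition 2.9.** *Under Assumptions 1–3, for every $\mu>0$ and every $x^1$, the law of $z^k$ converges in total variation to the unique equilibrium.*

*Proof.* Let $\psi(x)=\sqrt{1+|x|^2}$ and $b(x)=\theta x-\lambda\nabla\psi(x)$, with $\theta,\lambda>0$ to be chosen. Put
$$U_k=F(x^k)+\frac\mu k\Big(\frac12|d^k|^2-d^k\cdot b(x^k)\Big),\qquad e_k=|x^k|+\frac\mu k|d^k|^2 .$$
We have $|d^k|\le kM_2$ and $c_0|x|-C\le F(x)\le M_2|x|+C$. Hence $ce_k-C\le U_k\le Ce_k+C$ when $\theta$ is small.

Write $x=x^k$, $x^+=x^{k+1}$, $G=\nabla F(x^+)$, and $y=x^+-x=-\mu d^k/k$, so that $|y|\le\mu M_2$. Let $E_k$ denote expectation given $f_1,\dots,f_k$. Expanding $d^{k+1}=d^k+\nabla f_{k+1}(x^+)$ gives
$$\begin{aligned}E_kU_{k+1}-U_k={}&\big[F(x^+)-F(x)-y\cdot G\big]+y\cdot\big(b(x^+)-b(x)\big)-\frac{k|y|^2}{2\mu(k+1)}\\&+\frac1{k+1}\Big[y\cdot\big(G-b(x^+)\big)-\mu G\cdot b(x^+)+\frac\mu2E_k|\nabla f_{k+1}(x^+)|^2\Big].\end{aligned}$$

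The first bracket equals $-\int_0^1t\,y\cdot\nabla^2F(x+ty)y\,dt$. It is at most $|y|^2/(16\mu)$ for large $|x|$, and at most $C|y|^2$ otherwise. The function $\psi$ is convex, and strongly convex on bounded sets. So for a large fixed $\lambda$ the bracket is always at most
$$\frac{|y|^2}{16\mu}+\lambda\,y\cdot\big(\nabla\psi(x^+)-\nabla\psi(x)\big).$$
If $\theta\le1/(16\mu)$, the first line is then at most $-|y|^2/(8\mu)$.

The second bracket is at most $C+\theta|y||x^+|-\mu\theta c_0|x^+|$. Moreover,
$$\frac{\theta|y||x^+|}{k+1}\le\frac{|y|^2}{16\mu}+\frac{4\mu\theta^2|x^+|^2}{(k+1)^2},\qquad\frac{|x^+|}{k+1}\le|x^1|+\mu M_2 .$$
For small $\theta$ we conclude that
$$E_kU_{k+1}-U_k\le-\frac{|y|^2}{16\mu}+\frac{C-c|x^+|}{k+1}\le\frac{C-ce_k}{k}.$$
Thus $EU_{k+1}\le(1-c/k)EU_k+C/k$, and $Ee_k$ is bounded. Hence $(z^k)$ is tight, and Proposition 2.8 applies. ∎

### 2.4. Case II: Quadratic Case

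Now let
$$f_l(x)=\tfrac12\,x\cdot Q_lx-c_l\cdot x,\tag{2.16}$$
where $Q_l$ is symmetric, $(Q_l,c_l)$ is bounded, $Q=EQ_l$ is positive definite, and $c_l$ has a uniformly bounded conditional density given $Q_l$. After a translation, $Ec_l=0$ and $F(x)=\frac12x\cdot Qx$. Assumptions 1 and 2 hold. Put $W=E(Q_l-Q)^2$.

**Proposition 2.10.** *For the components (2.16), the law of $z^k$ converges in total variation to the unique equilibrium if $\mu W\prec Q$, or if $p=1$ and $\mu W<2Q$.*

*Proof.* Let $\varphi=(1+H)^\theta$ with $0<\theta\le1$. Suppose that $\psi$ is smooth, that $|D^j\psi|\le C(1+|z|)^{2\theta-j}$ for $j\le2$, and that
$$\mathcal L\varphi+X\psi\le C-c\varphi.\tag{2.17}$$
Set $U_k=\varphi(z^k)+(\varepsilon_k/\mu)\psi(z^k)$. The map $S_k$ is now linear, so the remainder in the expansion of $S_k(z)$ in (2.2) is $O(k^{-3/2}|z|)$. Also $|\xi_l(x)|\le C(1+|x|)$. Since $\varphi\circ\Phi_t=\varphi$, Taylor's formula gives
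$$E_kU_{k+1}-U_k=\frac1k(\mathcal L\varphi+X\psi)(z^k)+O(k^{-3/2})\,\varphi(z^k).$$
For large $k$, $U_k$ is comparable to $\varphi(z^k)$, and so $EU_{k+1}\le(1-c/k)EU_k+C/k$. This proves tightness. It remains to find $\theta$ and $\psi$.

If $\mu W\prec Q$, take $\theta=1$ and $\psi=\lambda\,x\cdot v$. Then
$$\mathcal L\varphi+X\psi=\frac\mu2\,x\cdot Wx-\lambda\,x\cdot Qx-\Big(\frac12-\lambda\Big)|v|^2+O(1+|x|),$$
and (2.17) holds for $\lambda$ slightly below $1/2$.

If $p=1$, every orbit has period $P=2\pi/\sqrt Q$. Let $s=Ec_l^2$. On the orbit $\{H=e\}$, the time averages of $v^2$, $\Sigma$, and $\Sigma v^2$ are $e$, $s+We/Q$, and $se+We^2/(2Q)$. Hence the time average of $\mathcal L\varphi$ is
$$A(e)=\frac\theta2\Big(\frac{\mu W(1+\theta)}{2Q}-1\Big)(1+e)^\theta+O\big((1+e)^{\theta-1}\big).$$
Choose $\theta$ with $\mu W(1+\theta)<2Q$. The function $G=A(H)-\mathcal L\varphi$ has average zero on each orbit, so $\psi=P^{-1}\int_0^Pt\,G\circ\Phi_t\,dt$ solves $X\psi=G$. It has the required bounds because $\Phi_t$ is linear. Then $\mathcal L\varphi+X\psi=A(H)$, which gives (2.17). ∎

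## 3. Explicit Equilibria

If $\Sigma(x)\equiv sI$ and $e^{-H/(\mu s)}$ is integrable, this function makes the integrand of (2.3) vanish, as the classical fluctuation–dissipation relation predicts. Here we solve (2.3) in cases where that relation is unavailable. The first formula is the stationary counterpart of energy averaging for one oscillator [10, 11].

Let $p=1$, and suppose that $F$ has finitely many critical points. Removing the critical level sets of $H$ from the plane leaves finitely many annuli, each filled with periodic orbits indexed by their energy $e$. On a given annulus, let $D_e$ be the region enclosed by the orbit of energy $e$, and put
$$\bar\Sigma(e)=\frac1{|D_e|}\int_{D_e}\Sigma(x)\,dx\,dv .$$

**Proposition 3.1.** *In this setting, suppose that an equilibrium $\pi$ exists. On each annulus, $\pi=r(H)$ with $\mu\bar\Sigma r'+r=0$. The one-sided limits of $\pi$ agree across the arcs that separate the annuli. In particular, if $F$ has a single critical point, then*
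$$\pi(z)\ \propto\ \exp\Big(-\int_0^{H(z)}\frac{de}{\mu\bar\Sigma(e)}\Big).\tag{3.1}$$

*Proof.* On an annulus, use the energy and the time along the orbit as coordinates. The area element is $de\,dt$, and $\pi=r(H)$ with $r\in H^1_{\rm loc}$. Take a test function equal to $\psi(H)$ on the annulus, constant inside it, and zero outside it, where $\psi'$ is smooth and compactly supported. Then (2.3) reads
$$\int\psi'(e)\oint\big(\mu\Sigma(x)r'(e)+r(e)\big)v^2\,dt\,de=0 .$$
Since $v^2dt=v\,dx$, the inner integral equals $|D_e|(\mu\bar\Sigma r'+r)$. This gives the differential equation.

By Lemma 2.1, $\bar\Sigma$ is bounded below on bounded energy intervals, so $r$ has limits at finite endpoints. These limits agree across separating arcs, because an $H^1$ function has the same trace from both sides. ∎

With two wells, the density is higher at the bottom of the well for which $\int de/\bar\Sigma(e)$, taken up to the barrier, is larger. The ratio of the two densities is exponential in $1/\mu$. A shallow well with little noise can thus be preferred to the global minimum.

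**Proposition 3.2.** *Consider the components (2.16).*

(i) *Suppose that $Q_l=Q$, so that $\Sigma$ is constant. Let $P_i$ be the orthogonal projections onto the eigenspaces of $Q$, and put $\Gamma=\mu\sum_iP_i\Sigma P_i$. For every $\mu>0$, the law of $x^k$ converges in total variation to $N(0,Q^{-1}\Gamma)$.*

(ii) *Suppose that $p=1$ and $W>0$, and put $s=Ec_l^2$. Then $z^k$ converges in law if and only if $\mu W<2Q$. In that case the law of $x^k$ converges in total variation to the density proportional to*
$$\Big(1+\frac{Wx^2}{4s}\Big)^{\frac12-\frac{2Q}{\mu W}},\tag{3.2}$$
*a scaled Student law with $4Q/(\mu W)-2$ degrees of freedom.*

*Proof.* (i) Since $W=0$, Proposition 2.10 applies. Let
$$\pi\propto\exp\big(-\tfrac12v\cdot\Gamma^{-1}v-\tfrac12x\cdot Q\Gamma^{-1}x\big).$$
This is a first integral because $\Gamma$ commutes with $Q$. Integration by parts and the identity $\operatorname{tr}(\mu\Sigma\Gamma^{-1})=p$ give
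$$\mathcal E(\pi,\varphi)=\frac12\int\varphi\pi\ v\cdot Jv,\qquad J=\Gamma^{-1}(\Gamma-\mu\Sigma)\Gamma^{-1}.$$
For $\varphi\in\mathcal V_c$, the product $\varphi\pi$ is invariant, so $v\cdot Jv$ may be replaced by its long-time average along the flow. That average is zero, because $P_iJP_i=0$ and different eigenspaces oscillate at different frequencies. Thus $\pi$ is the equilibrium.

(ii) Averaging $\Sigma$ over the ellipse $B_e$ gives $\bar\Sigma(e)=s+We/(2Q)$. By (3.1), any equilibrium is proportional to
$$\Big(s+\frac{WH}{2Q}\Big)^{-2Q/(\mu W)}.$$
If $\mu W\ge2Q$, this function is not integrable, so by Proposition 2.8 the sequence $z^k$ is not tight. If $\mu W<2Q$, Proposition 2.10 gives convergence, and integration over $v$ gives (3.2). ∎

## 4. Application to Wireless Sensor Networks

Suppose that a message carrying $(x^k,d^k)$ visits each of $L$ sensors once, as in [5, §3], and that the measurements are independent and identically distributed. The preceding results give the limiting law of the estimate held by the last sensor.

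### 4.1. Robust Estimation

The first example in [5] uses the Fair loss
$$g(t)=\gamma^2\Big[\frac{|t|}\gamma-\log\Big(1+\frac{|t|}\gamma\Big)\Big],\qquad\gamma>0 .$$
We take $f_l(x)=g(x-y_l)$, absorbing the factor $1/L$ used there into $\mu$. The measurements $y_l$ are drawn from a finite mixture of nondegenerate Gaussian laws, which models working and faulty sensors.

We have $|g'|\le\gamma$. The density of $g'(x-y_l)$ is that of $y_l$ multiplied by $(1+|x-y_l|/\gamma)^2$, so it is bounded locally uniformly in $x$. The function $F$ is smooth and strictly convex, with $F(x)\sim\gamma|x|$. Assumptions 1–3 therefore hold, and for every step size $z^L$ converges to the law (3.1).

The tails of this law can be computed. Since $g''(t)=O(t^{-2})$ and $y_l$ has Gaussian tails, $\Sigma(x)=O(x^{-4})$. Hence $J=\int\Sigma(x)\,dx$ is finite. As $e\to\infty$,
$$\int_{B_e}\Sigma\sim2\sqrt{2e}\,J,\qquad|B_e|\sim\frac{8\sqrt2}{3\gamma}e^{3/2},\qquad\bar\Sigma(e)\sim\frac{3\gamma J}{4e}.$$
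By (3.1), $\log\pi\sim-2H^2/(3\mu\gamma J)$. The limiting density of $x^L$ is thus
$$\exp\Big(-(1+o(1))\frac{2\gamma x^2}{3\mu J}\Big)\qquad\text{as }|x|\to\infty .$$
Its tails are Gaussian although the loss grows only linearly. In particular, it is not proportional to $e^{-F/T}$ for any $T$.

### 4.2. Least Squares with Random Gains

Let sensor $l$ observe $y_l=b_lx^*+n_l$, where $x^*\in\mathbb R$, and let $f_l(x)=(y_l-b_lx)^2/2$. Assume that the gain $b_l$ is bounded and bounded away from zero, with $\operatorname{Var}(b_l^2)>0$. Assume that the error $n_l$ is independent of $b_l$, centered, and bounded, with a bounded density.

In the variable $x-x^*$, this is (2.16) with $Q_l=b_l^2$ and $c_l=b_ln_l$. By Proposition 3.2, the rescaled message converges in law exactly when
$$\mu<\mu^*=\frac{2\,E\,b_l^2}{\operatorname{Var}(b_l^2)}.$$
The error $x^L-x^*$ then tends to a scaled Student law with $2(\mu^*/\mu-1)$ degrees of freedom. A Student law has finite variance only with more than two degrees of freedom [9]. So the limit has infinite variance for $\mu^*/2\le\mu<\mu^*$, although every measurement is bounded.
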